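# Greedy and Random Broyden's Methods with a Sharp Dimension-Free Convergence Region and Exact Convergence Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy and random Broyden's methods of Ye, Lin and Zhang for $n$ nonlinear equations, with no change to the algorithms. Their known rate is $\exp(-\Theta(k^2/n))$. It requires an accurate initial Jacobian and an initial error $O(1/\sqrt n)$. We prove that both methods are well defined and converge whenever $\gamma=\|I-B_0^{-1}J(x^*)\|<1$ and $11M\|B_0^{-1}\|\,\|x_0-x^*\|\le(1-\gamma)^{3/2}$, where $M$ is the Lipschitz constant of the Jacobian at $x^*$. This region does not depend on $n$, and it admits a scaled identity as $B_0$ for strongly monotone equations. Neither the threshold $1$ nor the exponent $3/2$ can be improved. Throughout the region, the iterates and the approximate Jacobians converge at explicit doubly exponential rates. The worst-case order of the greedy method is exactly the root $\theta_n=1+(1+o(1))\ln n/n$ of $t^n=t^{n-1}+1$. For the random method, the worst-case expected number of correct digits grows exactly like $(1+1/n)^k$, and the worst-case almost sure order is $1+(1-o(1))/n$.

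## 1 Introduction

We consider the system
$$F(x)=0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is differentiable with Jacobian $J(x)$, and $n\ge2$. Let $x^*$ be a solution and $J_*=J(x^*)$. Quasi-Newton methods, such as Broyden's method [1], take the steps $x_{k+1}=x_k-B_k^{-1}F(x_k)$. They revise the matrix $B_k$ by a low-rank correction, so the linear algebra costs $O(n^2)$ operations per step.

Ye, Lin and Zhang [13] introduced two variants that overwrite one column of $B_k$ with the same column of $J(x_{k+1})$. The column is chosen either greedily or uniformly at random. Let $c=\|J_*^{-1}\|$, and let $M$ be the Lipschitz constant of $J$ at $x^*$. Their main result [13, Theorems 4.3–4.5] assumes that every $B_k$ is nonsingular and that
$$48\sqrt n\,cM\|x_0-x^*\|+c\|B_0-J(x_0)\|\le\tfrac13 .\tag{2}$$
For the greedy method it gives
$$\|x_k-x^*\|\le e^k(1-1/n)^{k(k-1)/4}\|x_0-x^*\|,$$
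together with linear convergence of $B_k$ to $J_*$. Similar bounds hold with high probability for the random method.

Two observations in the experiments of [13] lie outside this theory. The methods do well from $B_0=sI$, which in general violates (2). The greedy method is also faster than the random one, although their bounds have almost the same leading term. We account for both observations by weakening the hypothesis and strengthening the conclusion. Our contributions are the following.

1. **A sharp region.** We replace (2) by a weaker condition that does not involve $n$. It asks of $B_0$ only that $\|I-B_0^{-1}J_*\|<1$. Nonsingularity of the matrices $B_k$ becomes a conclusion. Examples show that the threshold is optimal, and that the radius is optimal up to a constant factor as the threshold is approached.
2. **The exact order of the greedy method.** In this region the error is $\exp(-\Omega(\theta_n^k))$, with explicit constants. No rule for choosing the columns has a larger worst-case order.
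3. **The exact order of the random method.** Its error is controlled by a random recurrence that has an explicit martingale. This gives the exact growth factor $1+1/n$ for the expected number of correct digits, a high-probability doubly exponential bound, and the almost sure order. In the worst case and at high accuracy, random selection needs $(1+o(1))\ln n$ times as many iterations as greedy selection.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results and compares them with known rates. Section 5 proves the convergence theorems, and Section 6 gives the matching examples. Section 7 concludes. The lemmas are proved in the appendix.

## 2 Related Work

Greedy quasi-Newton updates with explicit rates were introduced by Rodomanov and Nesterov [12] for strongly convex minimization. For equations, Lin, Ye and Zhang [6] proved the rate $k^{-k/2}$ for the classical Broyden's method. Liu, Chen, Luo and Lui [7] extended the random method of [13] to $b$ columns per step, with a rate of the form $(1-b/n)^{k(k-1)/4}$. The analyses in [6, 7, 13] all need an accurate initial Jacobian.

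Liu and Luo [8] recently allowed a scaled identity initialization by approximating the Gram matrix instead of the Jacobian. Their methods use products with $J^\top$ and also apply to nonsquare systems. Their superlinear rate is $\exp(-\Theta(k^2/n))$, in a neighborhood that shrinks with $n$.

Doubly exponential rates are known for other methods.

- Gay [3] proved $2n$-step quadratic convergence of the classical Broyden's method.
- Ye, Lin, Chang and Zhang [14] proved explicit bounds of the form $\|x_{k+n+1}-x^*\|=o(\|x_k-x^*\|^2)$ for a greedy or random Anderson-type update. These guarantee the order $2^{1/(n+1)}$.
- Griewank, Schlenkrich and Walther [4] showed that an adjoint Broyden method has order at least the root $\theta_{n+1}$ of $t^{n+1}=t^n+1$.

The passage from a delayed error recurrence to an order of convergence is classical [9]. So is the idea of refreshing Jacobian columns cyclically; see Polak [10]. The order $\theta_n$ appears for BFGS in Ritter [11], under an assumption on the iterates. Kumada, Marumo and Takeda [5] recently attained it globally, with explicit constants, for strongly convex minimization. Their BFGS method needs exact extreme generalized eigenpairs at every step for this rate.

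We therefore claim no novelty for the number $\theta_n$, or for the asymptotic order of cyclic replacement. Our new ingredients are an energy estimate that gives the sharp region, a dimension-free bound for greedy selection, and the analysis of the random recurrence.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The standard basis is $e_1,\dots,e_n$, the $i$-th coordinate of $x$ is $x^{(i)}$, and $[n]=\{1,\dots,n\}$. We put
$$s_k=x_k-x^*,\qquad r_k=\|s_k\|.$$
A nonnegative sequence $z_k\to0$ has *R-order at least* $\rho$ if $\liminf_k(\ln(1/z_k))^{1/k}\ge\rho$. It has *R-order exactly* $\rho$ if the limit exists and equals $\rho$. For $m\ge2$, $\theta_m$ is the unique root of $t^m=t^{m-1}+1$ in $(1,\infty)$.

### 3.2 The Assumption

We keep the smoothness assumption of [13].

**Assumption 1.** For all $x$, $\|J(x)-J_*\|\le M\|x-x^*\|$.

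Integration along the segment from $x^*$ to $x$ gives
$$\|F(x)-J_*(x-x^*)\|\le\tfrac M2\|x-x^*\|^2 .\tag{3}$$

### 3.3 Broyden's Update

Broyden's update of $B$ towards $A$ in the direction $u$ is
$$\mathrm{Broyd}(B,A,u)=B+\frac{(A-B)uu^\top}{u^\top u}.$$
For $u=e_j$ it copies column $j$ of $A$ into $B$ and leaves the other columns unchanged.

## 4 Greedy and Random Broyden's Method

### 4.1 Algorithm Description

**Algorithm 1** ([13, Algorithm 2]). Choose $x_0$ and a nonsingular $B_0$. For $k=0,1,\dots$:

1. Set $x_{k+1}=x_k-B_k^{-1}F(x_k)$.
2. Choose $j_{k+1}\in[n]$ by one of two rules.
   - *Greedy:* $j_{k+1}$ is any maximizer of $\|(B_k-J(x_{k+1}))e_j\|$.
   - *Random:* $j_{k+1}$ is uniform on $[n]$ and independent of the past.
3. Set $B_{k+1}=\mathrm{Broyd}(B_k,J(x_{k+1}),e_{j_{k+1}})$.

Some of our results hold for arbitrary indices $j_1,j_2,\dots$. We say that the algorithm *breaks down* if it reaches a singular $B_k$ with $F(x_k)\ne0$.

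Let $\tau_{k,j}$ be the last time $t\in\{1,\dots,k\}$ with $j_t=j$, or $0$ if there is none. Let $\tau_k=\min_j\tau_{k,j}$ be the date of the oldest column. For fixed $k$, the positive values among the $\tau_{k,j}$ are distinct. The sequence $\tau_k$ is nondecreasing, and
$$\tau_k\le\max\{0,k-n+1\}.\tag{4}$$

### 4.2 Motivation

Define
$$G=I-B_0^{-1}J_*,\qquad\gamma=\|G\|,\qquad\eta=1-\gamma,\qquad K=M\|B_0^{-1}\|.$$
Let $P_k$ be the orthogonal projection onto the span of $e_{j_1},\dots,e_{j_k}$, with $P_0=0$, and let $Q_k=I-P_k$.

Suppose first that $F$ is affine and $\gamma<1$. Then $B_0^{-1}B_k=I-GP_k$, and one step of the algorithm reads
$$s_{k+1}=G(P_ks_{k+1}+Q_ks_k).$$
This is a fixed-point step that is implicit in the coordinates already visited. As in the standard small-gain argument for feedback around a contraction, taking norms gives
$$(1-\gamma^2)\|P_ks_{k+1}\|^2+\|Q_ks_{k+1}\|^2\le\gamma^2\|Q_ks_k\|^2 .$$
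The full error can grow by a factor of order $\eta^{-1/2}$ in one step. Its unvisited part contracts, however, and this bounds $\sum_kr_k^2$.

For nonlinear $F$, that sum is exactly what must be controlled. Each iterate contributes at most one column to $B_k$, so the nonlinear perturbation of $B_k$ has squared Frobenius norm at most $M^2\sum_kr_k^2$. No factor $n$ appears.

Once every column has been replaced, $B_k$ is about as accurate as the iterate $x_{\tau_k}$. The next step then adds the correct digits of $x_{\tau_k}$ to those of $x_k$.

### 4.3 Main Results

The last observation suggests the sequence
$$a_0=1,\qquad a_{k+1}=\begin{cases}a_k+\eta/2,&\tau_k=0,\\ a_k+a_{\tau_k},&\tau_k\ge1.\end{cases}\tag{5}$$
It depends only on $\eta$ and the indices. For $0<\eta\le1$ it satisfies $a_k\ge1+\eta k/2$.

**Theorem 4.1.** *Let Assumption 1 hold, and suppose that*
$$\gamma=\|I-B_0^{-1}J_*\|<1,\qquad 11Kr_0\le\eta^{3/2}.\tag{6}$$
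*Then $J_*$ is nonsingular. For every choice of the indices, all $B_k$ are nonsingular and*
$$r_k\le3\eta^{-1/2}\,2^{-a_k}\,r_0\qquad(k\ge0).\tag{7}$$
*Whenever $\tau_k\ge1$, we also have*
$$r_{k+1}\le2^{-a_{\tau_k}}r_k,\qquad c\|B_k-J_*\|_F\le2^{-a_{\tau_k}}.\tag{8}$$

The greedy rule may repeat some columns and never visit others. It nevertheless obeys the bounds that Theorem 4.1 gives for a cyclic sweep.

**Theorem 4.2 (greedy method).** *Let Assumption 1 and (6) hold, and put*
$$g_k=\theta_n^{\,k-n}+\tfrac\eta2\,\theta_n^{\,k-1}.$$
*The greedy method satisfies*
$$r_k\le3\eta^{-1/2}\,2^{-g_k}\,r_0\qquad(k\ge1),$$
*and for $k\ge n$,*
$$r_{k+1}\le2^{-g_{k-n+1}}r_k,\qquad c\|B_k-J_*\|_F\le2^{-g_{k-n+1}}.$$

**Theorem 4.3 (random method).** *Let Assumption 1 and (6) hold. Put $\beta=\eta/2+1/n$ and let $\delta\in(0,1)$. For the random method, the exponents $a_k$ in (7) and (8) have the following properties.*

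*(a) For $k\ge1$,*
$$\beta(1+1/n)^{k-1}\le\mathbb E\,a_k\le n\beta(1+1/n)^{k-1}.$$

*(b) With probability at least $1-\delta$, we have $a_k\ge\delta\beta e^{(k-1)/(2n)}$ for all $k\ge1$, and hence*
$$r_k\le3\eta^{-1/2}\,2^{-\delta\beta\exp((k-1)/(2n))}\,r_0\qquad\text{for all }k\ge1.$$
*For each $k\ge m:=\lceil n\ln(n/\delta)\rceil$, with probability at least $1-2\delta$,*
$$c\|B_k-J_*\|_F\le2^{-\delta\beta\exp((k-m)/(2n))}.$$

*(c) There is a constant $\lambda_n$, depending only on $n$, such that $a_k^{1/k}\to\lambda_n$ almost surely. Almost surely, both $r_k$ and $\|B_k-J_*\|_F$ have R-order at least $\lambda_n$. Moreover,*
$$2^{1/n}\le\lambda_n\le1+\tfrac1n,\qquad\lim_{n\to\infty}n\ln\lambda_n=1 .$$

The next theorem shows that the region and the orders are sharp.

**Theorem 4.4 (sharpness).**

*(a) For every $n\ge2$ and $\gamma>1$ there is a nonsingular linear $F$ with $\|I-J_*\|=\gamma$ and the following property. From $B_0=I$ and almost every $x_0$, the greedy method breaks down, and the random method does so with positive probability.*

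*(b) For every $n\ge3$ and $\gamma\in(0,1)$ there are a quadratic $F$ with $M=1$ and $\|I-J_*\|=\gamma$, and a point $x_0$ with $r_0\le3\gamma^{-4}\eta^{3/2}$, with the following property. From $B_0=I$ and $x_0$, the greedy method breaks down, and the random method does so with positive probability.*

*(c) For every $n\ge2$ there are a quadratic $F$ and points $x_0$ arbitrarily close to $x^*$ such that $B_0=J(x_0)$ satisfies (6) and the following hold, with constants independent of $k$.*

- *Every choice of indices gives $\ln(1/r_k)=O(\theta_n^k)$. In particular, the greedy method has R-order exactly $\theta_n$.*
- *The random method satisfies $\mathbb E\ln(1/r_k)=\Theta((1+1/n)^k)$, and almost surely it has R-order exactly $\lambda_n$.*

Condition (6) holds with $B_0=I$ near any fixed point of a map $\phi$ with $\|\phi'(x^*)\|<1$, provided $F(x)=x-\phi(x)$ satisfies Assumption 1. It also covers the following initializations. The first is the choice $B_0=LI$ tested in [13].

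**Corollary 4.5.** *Let Assumption 1 hold. Suppose that $\|J_*\|\le L$ and $v^\top J_*v\ge\mu\|v\|^2$ for all $v$, where $\mu>0$, and put $\kappa=L/\mu$. Then (6) holds in each of the following cases.*

*(a) $J_*$ is symmetric, $B_0=LI$ and $Mr_0\le\mu/(11\sqrt\kappa)$. Here $\eta\ge1/\kappa$.*

*(b) $B_0=(L^2/\mu)I$ and $Mr_0\le\mu/(32\kappa)$. Here $\eta\ge1/(2\kappa^2)$.*

If the radius may depend on the whole problem, including $n$, then almost every $B_0$ is admissible.

**Corollary 4.6.** *Let Assumption 1 hold, and suppose that all principal minors of $B_0^{-1}J_*$ are nonzero. For all sufficiently small $r_0$, the greedy method is well defined and converges with R-order at least $\theta_n$. For each $\delta\in(0,1)$ and all sufficiently small $r_0$, with probability at least $1-\delta$ the random method is well defined and converges with R-order at least $\lambda_n$.*

### 4.4 Comparison of Rates

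**Initial conditions.** The matrix norm in (2) is printed in [13] as the spectral norm, while the proof there uses the Frobenius norm. Under either reading, (2) implies (6). Indeed, (2) gives $c\|B_0-J_*\|\le1/3$ and $cMr_0\le1/144$. Hence $\|B_0^{-1}\|\le3c/2$, $\gamma\le1/2$, and
$$11Kr_0\le16.5/144<2^{-3/2}\le\eta^{3/2}.$$

For $B_0=J(x_0)$, condition (2) requires $cMr_0\le1/(144\sqrt n)$. Condition (6) already holds when $cMr_0\le1/14$, because then $\gamma\le1/13$ and $Kr_0\le1/13$.

**Iteration counts.** Assume (2), so that $\eta\ge1/2$, and let $\Lambda=\ln(1/\varepsilon)\ge2$. The superlinear bounds guarantee $r_k\le\varepsilon r_0$ after the following numbers of steps.

| Method | Ye, Lin and Zhang [13] | This paper |
|---|---|---|
| Greedy | $O(n+\sqrt{n\Lambda})$ | $O\big(\frac n{\ln n}\ln\Lambda\big)$ |
| Random, with probability $1-\delta$ | $O(n\ln(n/\delta)+\sqrt{n\Lambda})$ | $O(n\ln(\Lambda/\delta))$ |

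Under (6) alone, the first term of $g_k$ shows that the greedy method needs at most $n+O\big(\frac n{\ln n}\ln\ln\frac3{\varepsilon\sqrt\eta}\big)$ steps. In Corollary 4.5 the count therefore depends only doubly logarithmically on $\kappa$.

**Orders.** The order $\theta_n$ exceeds the orders $2^{1/(2n)}$, $2^{1/(n+1)}$ and $\theta_{n+1}$ guaranteed in [3], [14] and [4]. By Lemma A.1 and Theorem 4.3, $\lambda_n<\theta_n$ for every $n$, and $\ln\theta_n/\ln\lambda_n\sim\ln n$. The greedy and random methods thus have different asymptotic speeds, which the bounds of [13] do not detect.

**Remark 4.7.** The estimate for $\mathbb E\|B_k-J(x_k)\|$ in [13, Theorem 4.3] has no doubly exponential version for the random method. Even for affine $F$, a wrong column survives $k$ steps with probability $(1-1/n)^k$. This is why Theorem 4.3 concerns the logarithm of the error and events of high probability.

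## 5 Analysis of Greedy and Random Broyden's Method

Assumption 1 is in force throughout. Since $r_k$ need not decrease, we measure the error by the tail sums $R_k$, on the scale $D$:
$$R_k=\Big(\sum_{t\ge k}r_t^2\Big)^{1/2},\qquad D=1.1\,\eta^{-1/2}r_0 .$$
Under (6), the matrix $J_*=B_0(I-G)$ is nonsingular and $c\le\|B_0^{-1}\|/\eta$. Therefore
$$KD\le\eta/10,\qquad cMD\le1/10.\tag{9}$$

The first lemma bounds the Jacobian error. It needs no initial condition.

**Lemma 5.1.** *Suppose that $x_0,\dots,x_k$ and $B_0,\dots,B_k$ are defined.*

*(a) For any indices with $\tau_k\ge1$, $\ \|B_k-J_*\|_F^2\le M^2\sum_{t=\tau_k}^kr_t^2$.*

*(b) For the greedy rule and $k\ge n$, $\ \|B_k-J_*\|_F^2\le9M^2\sum_{t=k-n+1}^kr_t^2$.*

The second lemma is the nonlinear version of the estimate in Section 4.2.

**Lemma 5.2.** *Under (6), for any indices, all $B_k$ are nonsingular and $R_k\le2^{-\eta k/2}D$ for all $k\ge0$.*

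The third lemma turns delayed Jacobian bounds into rates.

**Lemma 5.3.** *Assume (6). Let $p_k$ be nondecreasing integers with $0\le p_k\le k$, such that $\|B_k-J_*\|_F\le3MR_{p_k}$ whenever $p_k\ge1$. Define $b_k$ by the recurrence (5) with $p_k$ in place of $\tau_k$. Then $R_k\le2D\,2^{-b_k}$ for all $k$. Whenever $p_k\ge1$,*
$$r_{k+1}\le2^{-b_{p_k}}r_k,\qquad c\|B_k-J_*\|_F\le2^{-b_{p_k}}.$$

The last lemma describes the recurrence (5) under random sampling.

**Lemma 5.4.** *Let $0<\eta\le1$ and $\beta=\eta/2+1/n$. Under the random rule there are variables $\Phi_k$, $k\ge1$, determined by $j_1,\dots,j_k$, such that $\Phi_1=\beta$ and $\Phi_k\le a_k\le n\Phi_k$. The relative increments $\xi_k=\Phi_{k+1}/\Phi_k-1$ satisfy*
$$0\le\xi_k\le1,\qquad\mathbb E[\xi_k\mid j_1,\dots,j_k]=\tfrac1n.\tag{10}$$
*In addition, there is a constant $\lambda_n$, depending only on $n$, such that $k^{-1}\ln a_k\to\ln\lambda_n$ almost surely and $k^{-1}\mathbb E\ln a_k\to\ln\lambda_n$.*

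We can now prove the convergence results.

**Proof of Theorem 4.1.** Lemma 5.2 gives nonsingularity. By Lemma 5.1(a), Lemma 5.3 applies with $p_k=\tau_k$, so that $b_k=a_k$. It remains to note that $r_k\le R_k$ and $2D\le3\eta^{-1/2}r_0$. ∎

**Proof of Theorem 4.2.** By Lemma 5.1(b), Lemma 5.3 applies with $p_k=\max\{0,k-n+1\}$. Then
$$b_k=1+\eta k/2\quad(k\le n),\qquad b_{k+1}=b_k+b_{k-n+1}\quad(k\ge n).$$
For $1\le k\le n$ we have $\theta_n^{k-n}\le1$, and Lemma A.1 gives $\theta_n^{k-1}\le k$. Hence $b_k\ge g_k$ in this range. The equation for $\theta_n$ gives $g_{k+1}=g_k+g_{k-n+1}$. By induction, $b_k\ge g_k$ for all $k\ge1$. ∎

**Proof of Theorem 4.3.** *(a)* By (10), $\Phi_k(1+1/n)^{-(k-1)}$ is a martingale with mean $\beta$. Now use $\Phi_k\le a_k\le n\Phi_k$.

*(b)* For $\xi\in[0,1]$ we have $1/(1+\xi)\le1-\xi/2$. By (10),
$$\mathbb E[\Phi_{k+1}^{-1}\mid j_1,\dots,j_k]\le\Big(1-\frac1{2n}\Big)\Phi_k^{-1}\le e^{-1/(2n)}\Phi_k^{-1}.$$
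Thus $Z_k=\beta e^{(k-1)/(2n)}/\Phi_k$ is a nonnegative supermartingale with $Z_1=1$. By Theorem A.3, with probability at least $1-\delta$ we have $Z_k\le1/\delta$ for all $k$. This gives the bound on $a_k$, and (7) gives the bound on $r_k$.

For any integer $1\le m\le k$, the event $\tau_k\le k-m$ means that some index is absent from the last $m$ draws. Hence
$$\mathbb P(\tau_k\le k-m)\le n(1-1/n)^m\le ne^{-m/n}.\tag{11}$$
For $m=\lceil n\ln(n/\delta)\rceil$ it follows that $\tau_k\ge k-m+1$ with probability at least $1-\delta$. Intersecting this event with the previous one and applying (8) proves the Jacobian bound.

*(c)* The limit $\lambda_n$ exists by Lemma 5.4. Since $\ln(1+\xi)\ge\xi\ln2$ on $[0,1]$, (10) gives
$$\mathbb E\ln a_k\ge\mathbb E\ln\Phi_k\ge\ln\beta+(k-1)\frac{\ln2}n .$$
So $\lambda_n\ge2^{1/n}$. Jensen's inequality and (a) give $\lambda_n\le1+1/n$.

By (11) with $m=\lceil\sqrt k\rceil$ and the Borel–Cantelli lemma, $\tau_k/k\to1$ almost surely. Hence $a_{\tau_k}^{1/k}\to\lambda_n$ as well. The statements on R-orders now follow from (7) and (8).

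It remains to show that $\liminf_n n\ln\lambda_n\ge1$. For large $n$ put
$$m=\lceil n(\ln n+3\ln\ln n)\rceil,\qquad N=m\lceil\ln n\rceil .$$
Call a block of times $\{s+1,\dots,s+N\}$ *good* if all $n$ indices are drawn in every window of $m$ consecutive times inside it.

Suppose a block is not good, and let $\{t,\dots,t+m-1\}$ be its first window that misses an index. Either $t=s+1$, or the missing index is $j_{t-1}$. A union bound gives
$$\mathbb P(\text{the block is not good})\le(n+N)(1-1/n)^m\le\frac{n+N}{n\ln^3n}=O(1/\ln n).$$

In a good block, $\tau_k\ge k-m+1$ for $s+m\le k\le s+N$. Since $a_k$ is increasing, $a_{k+1}\ge a_k+a_{k-m+1}$ for these $k$. The inequality $a_k\ge\theta_m^{k-s-m}a_s$ is trivial for $s+1\le k\le s+m$. By induction it extends to $k=s+N$. In any block, $a_{s+N}\ge a_s$. Therefore, uniformly in $s$,
$$\mathbb E\ln\frac{a_{s+N}}{a_s}\ge\big(1-O(1/\ln n)\big)(N-m)\ln\theta_m .$$
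Summing over consecutive blocks and using Lemma A.1, we obtain
$$\ln\lambda_n\ge(1-o(1))\ln\theta_m=(1-o(1))\frac{\ln m}m=\frac{1-o(1)}n .\qquad∎$$

**Proof of Corollary 4.5.** In case (a), $\gamma\le1-1/\kappa$ and $K=M/L$. So $11Kr_0\le\kappa^{-3/2}\le\eta^{3/2}$.

In case (b), put $s=L^2/\mu$. For every unit vector $v$,
$$\|(I-J_*/s)v\|^2\le1-2\mu/s+L^2/s^2=1-\kappa^{-2}.$$
Thus $\eta\ge1/(2\kappa^2)$. Since $K=M/(\mu\kappa^2)$, we get $11Kr_0\le\frac{11}{32}\kappa^{-3}\le2^{-3/2}\kappa^{-3}\le\eta^{3/2}$. ∎

**Proof of Corollary 4.6.** Let $P$ be a coordinate projection. Then $I-GP=B_0^{-1}J_*P+(I-P)$, and its determinant is the principal minor of $B_0^{-1}J_*$ on the support of $P$. So $J_*$ is nonsingular, and $C=\max_P\|(I-GP)^{-1}\|$ is finite.

We use the decomposition (12) of Appendix B.2, which holds for any $G$. As long as $K(\sum_{t\le k}r_t^2)^{1/2}\le1/(2C)$, it shows that $B_k$ is nonsingular with $\|B_k^{-1}B_0\|\le2C$. Then (3) gives
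$$r_{k+1}\le r_k+2C\big(\|I-G\|+Kr_k/2\big)r_k\le(2+2C\|I-G\|)r_k .$$
Fix $m$. For small $r_0$, the first $m$ steps are therefore defined, and $r_k=O(r_0)$ for $k\le m$, uniformly over the indices.

Take $m=n$ for the greedy rule. Take $m=\lceil n\ln(n/\delta)\rceil$ for the random rule, and restrict to the event $\tau_m\ge1$, which has probability at least $1-\delta$ by (11). Lemma 5.1 gives $B_m=J_*+O(r_0)$. For small $r_0$, the pair $(x_m,B_m)$ thus satisfies (6). Theorem 4.2 or 4.3, applied from time $m$, finishes the proof. ∎

## 6 Worst-Case Examples

This section proves Theorem 4.4. In every example $x^*=0$.

**The threshold: proof of (a).** Let $\epsilon=\sqrt{\gamma^2-1}$ and $F(x)=Ax$, where
$$A=\begin{pmatrix}0&\epsilon\\-\epsilon&0\end{pmatrix}\oplus I_{n-2}.$$
Then $A$ is nonsingular and $\|I-A\|=\gamma$. Only the first two columns of $I-A$ are nonzero, so the greedy rule picks $j_1\in\{1,2\}$. The random rule does so with probability $2/n$. In that case $\det B_1=A_{j_1j_1}=0$. Finally, $F(x_1)=A(I-A)x_0\ne0$ unless $x_0^{(1)}=x_0^{(2)}=0$. ∎

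**The radius: proof of (b).** It suffices to treat $n=3$, since one can append the equations $x^{(i)}=0$ for $i>3$ and start with these coordinates equal to zero. Put $\omega=\sqrt{1-\gamma^2}$ and
$$G=\begin{pmatrix}\gamma^2&0&\gamma^2\omega\\0&\gamma^2&0\\-\gamma\omega&0&\gamma^3\end{pmatrix},\qquad F(x)=(I-G)x-x^{(1)}x^{(2)}e_2 .$$
The columns of $G$ are orthogonal, with norms $\gamma,\gamma^2,\gamma^2$. So $\|G\|=\gamma$ and $\|G^{-1}\|=\gamma^{-2}$. Also
$$J(x)=I-G-e_2\big(x^{(2)}e_1+x^{(1)}e_2\big)^\top,$$
so Assumption 1 holds with $M=1$.

Let $t=\omega^3/\gamma^2$ and $x_0=tG^{-1}e_3$. Then $x_0^{(2)}=0$, and since $\omega^2\le2\eta$,
$$r_0\le\omega^3/\gamma^4\le3\gamma^{-4}\eta^{3/2}.$$

The first step gives $x_1=Gx_0=te_3$ and $B_0-J(x_1)=G$. So the greedy rule picks $j_1=1$, and $B_1=I-Ge_1e_1^\top$.

The second step solves $B_1x_2=tGe_3$. This gives $x_2^{(1)}=t\gamma^2/\omega=\omega^2$ and $x_2^{(2)}=0$. Hence $J(x_2)=I-G-\omega^2e_2e_2^\top$, whose second column is zero.

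The columns of $B_1-J(x_2)$ have norms $0,1,\gamma^2$. So $j_2=2$ and $B_2e_2=0$, while $F(x_2)=(I-G)x_2\ne0$. The random rule makes the same two choices with probability $1/n^2$. ∎

**The orders: proof of (c).** Let $w=n^{-1/2}(1,\dots,1)^\top$ and
$$F(x)=x+\tfrac12(w^\top x)^2w,\qquad J(x)=I+(w^\top x)ww^\top .$$
Take $x_0=t_0w$ with $0<t_0\le1/20$, and $B_0=J(x_0)$. Then $M=K=1$ and $\eta=1/(1+t_0)$, so (6) holds.

Fix any indices. We show by induction that $x_k=t_kw$ with $t_0>t_1>\dots>t_k>0$. If this holds up to time $k$, then $B_k=I+wv_k^\top$ with $v_k^{(j)}=t_{\tau_{k,j}}/\sqrt n$. Writing $\bar t_k=\frac1n\sum_jt_{\tau_{k,j}}$, we have $B_kw=(1+\bar t_k)w$. Therefore $x_{k+1}=t_{k+1}w$ with
$$t_{k+1}=t_k\,\frac{\bar t_k-t_k/2}{1+\bar t_k}.$$
Since $t_k\le\bar t_k\le1$ and $\bar t_k\ge t_{\tau_k}/n$, we get
$$\frac{t_k\,t_{\tau_k}}{4n}\le t_{k+1}<t_k,$$
which completes the induction.

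Put $\alpha_k=\log_2(4n/t_k)$. The last display gives $\alpha_{k+1}\le\alpha_k+\alpha_{\tau_k}$, and this has two consequences.

First, $\alpha_k\le\alpha_0\theta_n^{k+n-1}$ for all $k$. Indeed, if this holds up to time $k$, then $\alpha_{\tau_k}\le\alpha_0\theta_n^k$; this is trivial when $\tau_k=0$ and follows from (4) otherwise. Hence $\alpha_{k+1}\le\alpha_0\theta_n^k(\theta_n^{n-1}+1)=\alpha_0\theta_n^{k+n}$. Together with Theorem 4.2, this proves the first claim.

Second, induction along (5) gives $\alpha_k\le(2\alpha_0/\eta)a_k$. Since $3\eta^{-1/2}r_0\le1$, (7) yields
$$a_k\le\log_2(1/r_k)\le(2\alpha_0/\eta)\,a_k .$$
The second claim now follows from Theorem 4.3(a) and (c). ∎

**Remark 6.1.** The argument of [13] also covers independent directions $u_k$ that are uniform on the unit sphere. For these directions no doubly exponential bound holds, so Theorem 4.3 cannot follow from isotropy alone.

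To see this, let $F(x)=x$ and fix $v_0$ with $\|v_0\|=1/3$. Let $w$ be a uniform unit vector, independent of the $u_k$, and take $x_0=w$ and $B_0=I+wv_0^\top$. Then $B_k=I+wv_k^\top$ and $x_k=t_kw$, where
$$v_{k+1}=(I-u_ku_k^\top)v_k,\qquad t_{k+1}=t_k\frac{v_k^\top w}{1+v_k^\top w}.$$
By rotational invariance, the variables $\ln(\|v_k\|/\|v_{k+1}\|)$ are i.i.d. with mean $\chi=-\frac12\mathbb E\ln(1-(u_0^{(1)})^2)\in(0,\infty)$. Also $\mathbb P(|v_k^\top w|\le k^{-2}\|v_k\|)=O(k^{-2})$. The strong law and the Borel–Cantelli lemma give $\ln|v_k^\top w|\sim-\chi k$. Hence $\ln(1/r_k)\sim\chi k^2/2$ almost surely, and the R-order is one.

## 7 Conclusion

The greedy and random Broyden's methods converge in a dimension-free region whenever $\|I-B_0^{-1}J_*\|<1$. The threshold is optimal, and so is the rate at which the radius shrinks near it. In this region both methods converge doubly exponentially, with worst-case orders exactly $\theta_n$ and $\lambda_n$.

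We have identified $\ln\lambda_n$ as a Lyapunov exponent and found its asymptotics, but we have no closed form for it. Our example for the radius defeats the random method only with small probability, so a larger region may be possible if a small failure probability is accepted.

## Appendix A. Auxiliary Theorems

**Lemma A.1.** *For $m\ge2$ we have $\theta_m>1+1/m$, and $\theta_m^{k-1}\le k$ for $1\le k\le m$. As $m\to\infty$, $\theta_m=1+(1+o(1))\ln m/m$.*

*Proof.* The function $f(t)=t^{m-1}(t-1)$ increases on $[1,\infty)$, and $f(\theta_m)=1$. The value $f(1+1/m)$ equals $3/4$ for $m=2$ and is less than $e/m<1$ for $m\ge3$. So $\theta_m>1+1/m$, and $\theta_m^{m-1}=1/(\theta_m-1)<m$.

The convex function $k\mapsto\theta_m^{k-1}-k$ is therefore nonpositive at $k=1$ and $k=m$, and hence between them.

For fixed $z>0$ we have $f(1+z\ln m/m)=m^{z-1+o(1)}$. This tends to $0$ if $z<1$ and to $\infty$ if $z>1$, which proves the asymptotic formula. ∎

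**Theorem A.2 (Furstenberg and Kesten [2]).** *Let $T_1,T_2,\dots$ be i.i.d. square matrices with $\mathbb E\ln^+\|T_1\|<\infty$. For any matrix norm, $k^{-1}\ln\|T_k\cdots T_1\|$ converges almost surely to the constant $\lim_kk^{-1}\mathbb E\ln\|T_k\cdots T_1\|$.*

**Theorem A.3 (Ville's maximal inequality).** *If $(Z_k)_{k\ge1}$ is a nonnegative supermartingale and $z>0$, then $\mathbb P(\sup_kZ_k\ge z)\le\mathbb EZ_1/z$.*

## Appendix B. Missing Proofs

### B.1 Proof of Lemma 5.1

*(a)* Column $j$ of $B_k-J_*$ is $(J(x_{\tau_{k,j}})-J_*)e_j$, and its norm is at most $Mr_{\tau_{k,j}}$. The times $\tau_{k,j}$ are distinct and lie in $[\tau_k,k]$. Summing the squares proves the claim.

*(b)* Let $W=\{k-n+1,\dots,k\}$, and let $U$ be the set of columns not chosen at any time in $W$. Call $t\in W$ *final* if $j_t$ is not chosen again later in $W$.

There are $n-|U|$ final times, one for each column outside $U$. For a final time $t$, column $j_t$ of $B_k-J_*$ has squared norm at most $M^2r_t^2$.

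Since $|W|=n$, there are exactly $|U|$ nonfinal times. Fix a bijection between them and $U$. Let $i\in U$ correspond to the nonfinal time $t$, and let $t^+\in W$ be the next time at which $j_t$ is chosen. Then
$$B_{t^+-1}e_{j_t}=J(x_t)e_{j_t},\qquad B_{t^+-1}e_i=B_ke_i .$$
At time $t^+$ the greedy rule chose $j_t$ although $i$ was available. Hence
$$\|(B_k-J(x_{t^+}))e_i\|\le\|(J(x_t)-J(x_{t^+}))e_{j_t}\|\le M(r_t+r_{t^+}),$$
and so
$$\|(B_k-J_*)e_i\|^2\le M^2(r_t+2r_{t^+})^2\le M^2(3r_t^2+6r_{t^+}^2).$$

Now sum over all columns. Each time in $W$ is either final or nonfinal, and the map $t\mapsto t^+$ is injective. Each term $M^2r_t^2$ therefore has total coefficient at most $3+6=9$. ∎

### B.2 Proof of Lemma 5.2

Whenever $B_k$ is defined, let $\Delta_k$ be the matrix whose $j$-th column is $B_0^{-1}(J(x_{\tau_{k,j}})-J_*)e_j$ if $\tau_{k,j}\ge1$, and zero otherwise. The positive $\tau_{k,j}$ are distinct, so comparing columns gives
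$$B_0^{-1}B_k=I-GP_k+\Delta_k,\qquad\|\Delta_k\|^2\le\|\Delta_k\|_F^2\le K^2\sum_{t=1}^kr_t^2.\tag{12}$$

Define the energy
$$V_k=\gamma\|Q_ks_k\|^2+\tfrac{15}{16}\eta\,r_k^2,\qquad\text{so that}\qquad\tfrac78\eta\,r_k^2\le V_k\le r_k^2 .$$
We prove by induction on $k$ that $B_k$ is nonsingular and
$$V_{k+1}\le V_k-\tfrac78\eta\,r_k^2.\tag{13}$$

Suppose both statements hold at all times before $k$. Summing (13) and using $V_k\ge\frac78\eta r_k^2$, we get
$$\sum_{t=0}^kr_t^2\le\frac{8V_0}{7\eta}\le\frac{8r_0^2}{7\eta}\le D^2 .$$
By (9) and (12), $\|\Delta_k\|\le\eta/10$ and $Kr_k\le\eta/10$. Thus $\|GP_k-\Delta_k\|\le\gamma+\eta/10<1$, and $B_k$ is nonsingular.

By (3), $B_0^{-1}F(x_k)=(I-G)s_k+f_k$ with $\|f_k\|\le Kr_k^2/2\le\eta r_k/20$. The step equation is
$$(I-GP_k+\Delta_k)(s_{k+1}-s_k)=-(I-G)s_k-f_k .$$
It rearranges to $s_{k+1}=Gz+h$, where
$$z=P_ks_{k+1}+Q_ks_k,\qquad h=\Delta_k(s_k-s_{k+1})-f_k .$$

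The range of $Q_{k+1}$ is contained in that of $Q_k$. Hence
$$\|z\|^2=r_{k+1}^2-\|Q_ks_{k+1}\|^2+\|Q_ks_k\|^2\le r_{k+1}^2-\|Q_{k+1}s_{k+1}\|^2+\|Q_ks_k\|^2 .$$
Also $\|h\|\le\frac\eta{20}(2r_{k+1}+3r_k)$. By the Cauchy–Schwarz inequality,
$$\|h\|^2\le\tfrac{13}{400}\eta^2(r_{k+1}^2+r_k^2)\le\tfrac1{16}\eta^2(r_{k+1}^2+r_k^2).$$
Since $\gamma+\eta=1$, convexity of the square gives
$$r_{k+1}^2\le(\gamma\|z\|+\|h\|)^2\le\gamma\|z\|^2+\|h\|^2/\eta .$$
Combining the last three displays, we obtain
$$\gamma\|Q_{k+1}s_{k+1}\|^2+\tfrac{15}{16}\eta\,r_{k+1}^2\le\gamma\|Q_ks_k\|^2+\tfrac1{16}\eta\,r_k^2 .$$
This is (13), and the induction is complete.

From (13) and $V_k\le r_k^2$ we get $V_{k+1}\le(1-\frac78\eta)V_k\le2^{-\eta}V_k$. Summing (13) from time $k$ onwards then gives
$$R_k^2\le\frac{8V_k}{7\eta}\le2^{-\eta k}D^2.\qquad∎$$

### B.3 Proof of Lemma 5.3

If $r_0=0$, all $R_k$ vanish and the claims are immediate. Otherwise put $z_k=R_k/(2D)$. This sequence is nonincreasing, and Lemma 5.2 gives
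$$z_k\le2^{-1-\eta k/2}.\tag{14}$$

Suppose that $p_k\ge1$. By (9),
$$c\|B_k-J_*\|_F\le3cMR_{p_k}\le\tfrac35z_{p_k}\le\tfrac3{10}.\tag{15}$$
The Neumann series then gives $\|B_k^{-1}\|\le10c/7$. We have
$$s_{k+1}=B_k^{-1}\big[(B_k-J_*)s_k-(F(x_k)-J_*s_k)\big].$$
Using (3), (9) and $r_k\le R_{p_k}$, we find
$$r_{k+1}\le\frac{10c}7\Big(3MR_{p_k}+\frac M2r_k\Big)r_k\le5cMR_{p_k}r_k\le z_{p_k}r_k.\tag{16}$$

For every $i\ge k$ we have $p_i\ge p_k\ge1$, so (16) at time $i$ gives $r_{i+1}\le z_{p_k}r_i$. Squaring and summing over $i\ge k$ yields
$$z_{k+1}\le z_{p_k}z_k.\tag{17}$$

We now show $z_k\le2^{-b_k}$ by induction. The case $k=0$ is (14). If $p_k=0$, then all earlier $p_i$ vanish, so $b_{k+1}=1+\eta(k+1)/2$ and (14) applies. If $p_k\ge1$, then (17) gives $z_{k+1}\le2^{-b_{p_k}-b_k}=2^{-b_{k+1}}$.

The remaining two claims follow from (15) and (16). ∎

### B.4 Proof of Lemma 5.4

Let $\ell=\eta/2$. At time $k\ge1$, give column $j$ the label $a_{\tau_{k,j}}$ if $\tau_{k,j}\ge1$, and the label $\ell$ otherwise. Sort the labels as $y_1\le\dots\le y_n$, breaking ties by column number, and call the sorted vector $Y_k$.

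The sequence $a_k$ is increasing and exceeds $\ell$. So $y_n=a_k$, and (5) says that
$$a_{k+1}=y_n+y_1=:y_{n+1}.$$
The initial vector is $Y_1=(\ell,\dots,\ell,1+\ell)^\top$.

Let $\nu_k$ be the position of column $j_{k+1}$ in the sorted list at time $k$. Given $j_1,\dots,j_k$, it is uniform on $[n]$. Hence the $\nu_k$ are i.i.d. The update deletes the label in position $\nu_k$ and appends $y_{n+1}$. Thus $Y_{k+1}=(y_1',\dots,y_n')^\top$, where
$$y_i'=y_i\quad(i<\nu_k),\qquad y_i'=y_{i+1}\quad(i\ge\nu_k).\tag{18}$$

Introduce the nonnegative gaps $d_1=y_1$ and $d_i=y_i-y_{i-1}$ for $2\le i\le n$. Define
$$\Phi_k=\sum_{i=1}^n\frac{d_i}i=\sum_{i=1}^{n-1}\frac{y_i}{i(i+1)}+\frac{y_n}n .$$
Then $\Phi_1=\ell+1/n=\beta$. Since $\sum_id_i=a_k$, we have $\Phi_k\le a_k\le n\Phi_k$.

By (18) and $y_{n+1}-y_n=d_1$,
$$\Phi_{k+1}-\Phi_k=\sum_{i=\nu_k}^{n-1}\frac{d_{i+1}}{i(i+1)}+\frac{d_1}n .$$
Comparing terms shows that this lies in $[0,\Phi_k]$. Since $\mathbb P(\nu_k\le i)=i/n$, its conditional mean is
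$$\sum_{i=1}^{n-1}\frac in\cdot\frac{d_{i+1}}{i(i+1)}+\frac{d_1}n=\frac{\Phi_k}n .$$
This proves (10).

Finally, (18) has the form $Y_{k+1}=T(\nu_k)Y_k$, where $T(1),\dots,T(n)$ are fixed matrices with entries in $\{0,1\}$ that do not depend on $\eta$. Let $\Pi_k=T(\nu_{k-1})\cdots T(\nu_1)$. Then $a_k=\|\Pi_kY_1\|_\infty$. The matrix $\Pi_k$ is nonnegative and the entries of $Y_1$ lie in $[\ell,1+\ell]$. In the maximum row-sum norm we therefore have
$$\ell\,\|\Pi_k\|_\infty\le a_k\le(1+\ell)\|\Pi_k\|_\infty .$$
Theorem A.2 now gives both limits, with $\ln\lambda_n$ equal to the top Lyapunov exponent of the matrices $T(\nu_k)$. It is finite because $1\le a_k\le2^k$. ∎
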